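\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Retr}{Re\,tr}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{On the optimal recovery of the Moore--Penrose inverse\\ from a perturbed matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Moore--Penrose inverse of a perturbed matrix $B$ can be arbitrarily far from that of the original complex matrix $A$. In this paper, we ask how well $A^{\dagger}$ can be recovered, by any method, from $B$ and a bound $\|B-A\|_{F}\leq\delta$. If the rank of $A$ is known, we give an explicit matrix whose error in the Frobenius norm is at most $\delta\|A^{\dagger}\|_{2}^{2}$, for every $\delta$ and every rank of $B$. For each individual $B$, the least number that can replace $\delta$ in such a bound is the Chebyshev radius of the set of possible matrices $A$, and we identify the unique approximation that attains it. If the rank is unknown, an explicit method satisfies the same bound when $\delta\|A^{\dagger}\|_{2}<\frac{1}{2}$, and twice that bound in all cases. We compute its worst-case error exactly. This error is the least possible at every level of $\|A^{\dagger}\|_{2}$, among all methods whose worst-case error tends to zero with that level.
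\end{abstract}

\section{Introduction}

We write $\C^{m\times n}$ for the space of complex $m\times n$ matrices and $\C^{m\times n}_{r}$ for its subset of matrices of rank $r$, and we put $t=\min\{m,n\}$. A matrix $M\in\C^{m\times n}$ has conjugate transpose $M^{\ast}$, spectral norm $\|M\|_{2}$, Frobenius norm $\|M\|_{F}$, and singular values $\sigma_{1}(M)\geq\cdots\geq\sigma_{t}(M)$. Distances and orthogonality in $\C^{m\times n}$ refer to the real inner product $\langle M,N\rangle=\Retr(M^{\ast}N)$. For real $x$, we set $x_{+}=\max\{x,0\}$.

If $M=\sum_{i=1}^{t}\sigma_{i}(M)\mathbf{u}_{i}\mathbf{v}_{i}^{\ast}$ is a singular value decomposition (SVD), then the Moore--Penrose (MP) inverse of $M$ is
\begin{displaymath}
M^{\dagger}=\sum_{\sigma_{i}(M)>0}\frac{1}{\sigma_{i}(M)}\mathbf{v}_{i}\mathbf{u}_{i}^{\ast}.
\end{displaymath}
It maps the right-hand side of a least squares problem to the solution of minimum norm. Since coefficient matrices are rarely known exactly, its sensitivity has been studied at length; see, e.g.,~\cite{Stewart1969,Wedin1973,Meng2010,Li2018,Xu2020}.

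Let $A\in\C^{m\times n}_{r}$, $B\in\C^{m\times n}_{s}$, and $E=B-A$. Improving the constants of Wedin~\cite{Wedin1973}, Meng and Zheng~\cite{Meng2010} proved that
\begin{equation}\label{Meng1}
\|B^{\dagger}-A^{\dagger}\|_{F}\leq\max\big\{\|A^{\dagger}\|_{2}^{2},\|B^{\dagger}\|_{2}^{2}\big\}\|E\|_{F}
\end{equation}
and that, when $s=r$,
\begin{equation}\label{Meng2}
\|B^{\dagger}-A^{\dagger}\|_{F}\leq\|A^{\dagger}\|_{2}\|B^{\dagger}\|_{2}\|E\|_{F}.
\end{equation}
Refinements were obtained by Li et al.~\cite{Li2018} and by Xu~\cite{Xu2020}. These bounds involve $B^{\dagger}$, which may be huge. If $s=r$ and $\|E\|_{F}\leq\delta<1/\|A^{\dagger}\|_{2}$, one can eliminate it from~\eqref{Meng2} and obtain
\begin{equation}\label{apriori}
\|B^{\dagger}-A^{\dagger}\|_{F}\leq\frac{\delta\|A^{\dagger}\|_{2}^{2}}{1-\delta\|A^{\dagger}\|_{2}}.
\end{equation}
Equality holds when $E$ lowers $\sigma_{r}(A)$ by $\delta$, so the denominator cannot be dropped.

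The starting point of~\cite{Xu2020} is the example
\begin{equation}\label{Ex}
A=\begin{pmatrix}
1 & 0 \\
0 & 0
\end{pmatrix}, \quad B=\begin{pmatrix}
\frac{1}{1+2\varepsilon} & 0 \\
0 & \varepsilon
\end{pmatrix}, \quad 0<\varepsilon<\frac{1}{2}.
\end{equation}
Here $\|E\|_{F}^{2}<5\varepsilon^{2}$, whereas $\|B^{\dagger}-A^{\dagger}\|_{F}^{2}=4\varepsilon^{2}+\varepsilon^{-2}$. Several bounds of~\cite{Xu2020} return exactly this value. Thus nothing more can be gained in~\eqref{Ex} by sharpening the bounds, and what remains to be improved is the approximation $B^{\dagger}$ itself. This suggests the following question.
\begin{quote}
\textit{Given $B$ and $\delta\geq\|E\|_{F}$, which matrix should take the place of $B^{\dagger}$, and what is the smallest error that can be guaranteed? How much is lost if the rank of $A$ is not known?}
\end{quote}

Stable substitutes for $B^{\dagger}$ are classical in regularization theory. They include Tikhonov's method~\cite{Tikhonov1977} and the truncated SVD~\cite{Golub1968}. The closest earlier work is that of Leonov~\cite{Leonov1987,Leonov1991}, which we quote from the account in~\cite[Section~2]{Leonov2024}. His minimal pseudoinverse is the MP inverse of least Frobenius norm among those of the matrices within distance $\delta$ of $B$. As $\delta\to0$, its error is asymptotically at most $2\delta\|A^{\dagger}\|_{F}^{2}$, which is optimal in order. To our knowledge, neither the exact optimal error nor a method attaining it has been determined.

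We answer the question by means of two explicit approximations, $G_{r,\delta}(B)$ for known rank and $G_{\delta}(B)$ for unknown rank. Each costs one SVD. Their error bounds are shown in Table~\ref{tab:bounds}.

\begin{table}[ht]
\centering
\begin{tabular}{@{} llll @{}}
\toprule
Approximation $X$ & Assumptions & Bound for $\|X-A^{\dagger}\|_{F}$ & Source \\
\midrule
$B^{\dagger}$ & $s=r$, \ $\kappa<1$ & $\delta\|A^{\dagger}\|_{2}^{2}/(1-\kappa)$ & \eqref{apriori} \\
Minimal pseudoinverse & $\delta\to0$ & $(2+o(1))\,\delta\|A^{\dagger}\|_{F}^{2}$ & \cite{Leonov2024} \\
$G_{r,\delta}(B)$ & $r$ known & $\delta\|A^{\dagger}\|_{2}^{2}$ & Theorem~\ref{thm:known} \\
$G_{\delta}(B)$ & $\kappa<\frac{1}{2}$ & $\delta\|A^{\dagger}\|_{2}^{2}$ & Theorem~\ref{thm:unknown} \\
$G_{\delta}(B)$ & none & $2\delta\|A^{\dagger}\|_{2}^{2}$ & Theorem~\ref{thm:unknown} \\
\bottomrule
\end{tabular}
\caption{\small Error bounds when $\|E\|_{F}\leq\delta$, with $\kappa=\delta\|A^{\dagger}\|_{2}$.}
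\label{tab:bounds}
\end{table}

In other words, once $B^{\dagger}$ is replaced by $G_{r,\delta}(B)$, the first-order term of~\eqref{apriori} is a valid bound for perturbations of any size and any rank. No method can improve the constants in the last three rows. For known rank, we also solve the problem for each individual $B$ (Theorem~\ref{thm:instance}). It turns out that recovering $A^{\dagger}$, with the error measured in units of $\|A^{\dagger}\|_{2}^{2}$, is exactly as hard as recovering $A$. Our upper bounds apply in particular to real matrices, while the optimality statements are made over the complex field.

Two sections follow. Section~\ref{sec:pre} defines $G_{r,\delta}$, proves the inequality behind the upper bounds, and constructs extremal matrices. Section~\ref{sec:main} contains the recovery theorems and compares them with the existing methods.

\section{Preliminaries}
\label{sec:pre}

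We shall use the Eckart--Young theorem~\cite{Eckart1936} and a special case of Horn's theorem on the diagonals of Hermitian matrices~\cite{Horn1954}.

\begin{lemma}\label{lem:classical}
{\rm (i)} For $M\in\C^{m\times n}$ and $0\leq k\leq t$,
\begin{displaymath}
\min_{\rank(N)\leq k}\|M-N\|_{F}^{2}=\sum_{i>k}\sigma_{i}(M)^{2}.
\end{displaymath}

{\rm (ii)} If $d_{1},\ldots,d_{t}\in[0,1]$ have an integer sum $r$, then they are the diagonal entries of an orthogonal projection $P\in\C^{t\times t}_{r}$.
\end{lemma}

For $M=\sum_{i=1}^{t}\sigma_{i}(M)\mathbf{u}_{i}\mathbf{v}_{i}^{\ast}$ and $\tau>0$, define
\begin{equation}\label{filter}
M^{\dagger}_{\tau}:=\sum_{i=1}^{t}\frac{\sigma_{i}(M)}{\max\{\sigma_{i}(M)^{2},\tau^{2}\}}\mathbf{v}_{i}\mathbf{u}_{i}^{\ast}, \qquad \rho_{\tau}(M):=\sum_{i=1}^{t}\min\bigg\{\frac{\sigma_{i}(M)^{2}}{\tau^{2}},1\bigg\}.
\end{equation}
The matrix $M^{\dagger}_{\tau}$ is the modified Tikhonov inverse introduced by Fuhry and Reichel~\cite{Fuhry2012} for problems with a noisy right-hand side. It equals $\phi(M^{\ast}M)M^{\ast}$ with $\phi(x)=1/\max\{x,\tau^{2}\}$. Hence it is independent of the choice of SVD, is continuous in $(M,\tau)$, and satisfies $(UMV^{\ast})^{\dagger}_{\tau}=VM^{\dagger}_{\tau}U^{\ast}$ for unitary $U$ and $V$. The number $\rho_{\tau}(M)$ is a continuous substitute for the rank: if $\tau\|M^{\dagger}\|_{2}\leq1$, then $M^{\dagger}_{\tau}=M^{\dagger}$ and $\rho_{\tau}(M)=\rank(M)$.

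The next lemma compares these inverses at two different levels.

\begin{lemma}\label{lem:basic}
For all $A,B\in\C^{m\times n}$ and all $\sigma,\tau>0$,
\begin{equation}\label{basic}
\|B^{\dagger}_{\tau}-A^{\dagger}_{\sigma}\|_{F}^{2}\leq\frac{\|B-A\|_{F}^{2}}{\sigma^{2}\tau^{2}}+\bigg(\frac{1}{\sigma^{2}}-\frac{1}{\tau^{2}}\bigg)\big(\rho_{\sigma}(A)-\rho_{\tau}(B)\big).
\end{equation}
\end{lemma}

\begin{proof}
Write the SVDs as $A=\sigma\sum_{i=1}^{t}x_{i}\mathbf{u}_{i}\mathbf{v}_{i}^{\ast}$ and $B=\tau\sum_{j=1}^{t}y_{j}\widetilde{\mathbf{u}}_{j}\widetilde{\mathbf{v}}_{j}^{\ast}$. With $f(x)=x/\max\{x^{2},1\}$, we have
\begin{displaymath}
A^{\dagger}_{\sigma}=\frac{1}{\sigma}\sum_{i=1}^{t}f(x_{i})\mathbf{v}_{i}\mathbf{u}_{i}^{\ast}, \qquad B^{\dagger}_{\tau}=\frac{1}{\tau}\sum_{j=1}^{t}f(y_{j})\widetilde{\mathbf{v}}_{j}\widetilde{\mathbf{u}}_{j}^{\ast}.
\end{displaymath}
Put $\omega_{ij}=\Real\big((\mathbf{u}_{i}^{\ast}\widetilde{\mathbf{u}}_{j})(\widetilde{\mathbf{v}}_{j}^{\ast}\mathbf{v}_{i})\big)$. By the Cauchy--Schwarz and Bessel inequalities,
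\begin{equation}\label{substoch}
\sum_{i}|\omega_{ij}|\leq1 \quad\text{and}\quad \sum_{j}|\omega_{ij}|\leq1.
\end{equation}
Let $g(x)=x^{2}-\min\{x^{2},1\}$ and $h(x)=\min\{x^{2},1\}-f(x)^{2}$. Both functions vanish on $[0,1]$, and for $x\geq1$ they equal $x^{2}-1$ and $1-x^{-2}$, respectively. Expanding the two squared norms shows that the right-hand side of~\eqref{basic} minus the left-hand side is
\begin{equation}\label{defect}
\sum_{i}p_{i}+\sum_{j}q_{j}-\sum_{i,j}\omega_{ij}\ell_{ij},
\end{equation}
where
\begin{displaymath}
p_{i}=\frac{g(x_{i})}{\tau^{2}}+\frac{h(x_{i})}{\sigma^{2}}, \quad q_{j}=\frac{g(y_{j})}{\sigma^{2}}+\frac{h(y_{j})}{\tau^{2}}, \quad \ell_{ij}=\frac{2}{\sigma\tau}\big(x_{i}y_{j}-f(x_{i})f(y_{j})\big).
\end{displaymath}
These three quantities are nonnegative. We claim that, for $x,y\geq0$,
\begin{equation}\label{scalar}
\big(xy-f(x)f(y)\big)^{2}\leq\big(g(x)+h(y)\big)\big(g(y)+h(x)\big).
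\end{equation}
If $x,y\leq1$, both sides vanish. If $x,y\geq1$, both sides equal $\big(xy-\frac{1}{xy}\big)^{2}$. If $x\geq1\geq y$, the inequality reads $y^{2}\big(x-\frac{1}{x}\big)^{2}\leq\big(x-\frac{1}{x}\big)^{2}$, and the remaining case is symmetric.

By~\eqref{scalar} and the arithmetic--geometric mean inequality,
\begin{displaymath}
\ell_{ij}\leq\frac{g(x_{i})+h(y_{j})}{\tau^{2}}+\frac{g(y_{j})+h(x_{i})}{\sigma^{2}}=p_{i}+q_{j}.
\end{displaymath}
Together with~\eqref{substoch}, this gives $\sum_{i,j}|\omega_{ij}|\ell_{ij}\leq\sum_{i}p_{i}+\sum_{j}q_{j}$. Hence~\eqref{defect} is nonnegative.
\end{proof}

\begin{remark}\rm
The use of~\eqref{substoch} to pass from scalars to matrices is a known device; see~\cite{Andersson2016} and, for polar factors,~\cite{XuZhang2025}. The case $\sigma=\tau$ of~\eqref{basic} is an instance of the Lipschitz estimate of Andersson, Carlsson, and Perfekt~\cite[Theorem~1.1]{Andersson2016}, and it contains~\eqref{Meng1}. We need $\sigma\neq\tau$, because $\sigma$ will be the unknown number $1/\|A^{\dagger}\|_{2}$, while $\tau$ must be computed from the data.
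\end{remark}

We now choose $\tau$. Fix $1\leq r\leq t$, and call a pair $(B,\delta)$ \textit{admissible} if either $\delta>0$, or $\delta=0$ and $\rank(B)=r$. For such a pair, define
\begin{subequations}
\begin{align}
&\tau_{r,\delta}(B):=\min_{0\leq p<r}\bigg(\frac{\delta^{2}+\sum_{i>p}\sigma_{i}(B)^{2}}{r-p}\bigg)^{1/2},\label{def-tau}\\
&G_{r,\delta}(B):=B^{\dagger}_{\tau} \quad\text{with}\quad \tau=\tau_{r,\delta}(B),\label{def-G}
\end{align}
\end{subequations}
where $p$ runs over integers. For instance, $G_{1,\delta}(B)=B^{\ast}/(\|B\|_{F}^{2}+\delta^{2})$.

\begin{lemma}\label{lem:level}
If $(B,\delta)$ is admissible and $\tau=\tau_{r,\delta}(B)$, then
\begin{equation}\label{level}
\rho_{\tau}(B)+\frac{\delta^{2}}{\tau^{2}}=r.
\end{equation}
If $\delta=0$, then $\tau=1/\|B^{\dagger}\|_{2}$ and $G_{r,0}(B)=B^{\dagger}$.
\end{lemma}

\begin{proof}
If $\delta=0$, the quotient in~\eqref{def-tau} is the mean of $\sigma_{p+1}(B)^{2},\ldots,\sigma_{r}(B)^{2}$. So $\tau=\sigma_{r}(B)$, and the assertions follow. Let $\delta>0$. Since the singular values are in decreasing order,
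\begin{displaymath}
\tau^{2}\rho_{\tau}(B)+\delta^{2}-r\tau^{2}=\min_{0\leq p\leq t}\bigg\{\delta^{2}+\sum_{i>p}\sigma_{i}(B)^{2}-(r-p)\tau^{2}\bigg\}.
\end{displaymath}
The terms with $p\geq r$ are positive. By~\eqref{def-tau}, those with $p<r$ are nonnegative and one of them is zero.
\end{proof}

The last lemma constructs a family of matrices on which the MP inverse acts as a similarity of Euclidean space.

\begin{lemma}\label{lem:family}
Let $C=\diag(c_{1},\ldots,c_{t})$ be a real diagonal $m\times n$ matrix, $\eta>0$, and $\tau=\tau_{r,\eta}(C)$. Suppose that
\begin{equation}\label{nuclear}
\sum_{i=1}^{t}\min\{|c_{i}|,\tau\}\leq r\tau.
\end{equation}
Then there are $A_{1},\ldots,A_{N}\in\C^{m\times n}_{r}$ with mean $C$ such that each $A_{k}-C$ is orthogonal to all real diagonal matrices and
\begin{equation}\label{family}
\|A_{k}-C\|_{F}=\eta, \qquad \|A_{k}^{\dagger}\|_{2}=\frac{1}{\tau}, \qquad A_{k}^{\dagger}-G_{r,\eta}(C)=\frac{(A_{k}-C)^{\ast}}{\tau^{2}}.
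\end{equation}
\end{lemma}

\begin{proof}
Appending zero rows or columns affects none of the assertions, so we may assume that $m=n=t$. Let $J=\{i:|c_{i}|\geq\tau\}$. The identity~\eqref{level} becomes
\begin{equation}\label{levelC}
(r-|J|)\tau^{2}=\eta^{2}+\sum_{i\notin J}c_{i}^{2},
\end{equation}
whence $|J|<r$. By~\eqref{nuclear} and $r\leq t$, there are numbers $d_{i}$ with $\min\{|c_{i}|/\tau,1\}\leq d_{i}\leq1$ and $\sum_{i}d_{i}=r$. Let $P$ be the projection provided by Lemma~\ref{lem:classical}(ii). For $i\in J$ we have $\|P\mathbf{e}_{i}\|_{2}^{2}=d_{i}=1$, so $P$ fixes the coordinate vector $\mathbf{e}_{i}$. With respect to $J$ and its complement, therefore, $P=I\oplus P'$, where $P'$ is an orthogonal projection of rank $r-|J|\geq1$.

For $i\notin J$ we have $|c_{i}|\leq\tau d_{i}$, so there is $z_{i}\in\C$ with $|z_{i}|=1$ and $\tau d_{i}\Real z_{i}=c_{i}$. Put
\begin{displaymath}
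Q=\diag(z_{i})_{i\notin J}\,P' \quad\text{and}\quad A_{1}=\diag(c_{i})_{i\in J}\oplus\tau Q.
\end{displaymath}
Since $Q$ is a partial isometry of rank $r-|J|$, the matrix $A_{1}$ has rank $r$ and $\|A_{1}^{\dagger}\|_{2}=1/\tau$. Moreover,
\begin{displaymath}
A_{1}^{\dagger}=\diag(c_{i}^{-1})_{i\in J}\oplus\tau^{-1}Q^{\ast}, \qquad G_{r,\eta}(C)=\diag(c_{i}^{-1})_{i\in J}\oplus\tau^{-2}\diag(c_{i})_{i\notin J},
\end{displaymath}
which gives the last identity in~\eqref{family}. The diagonal entries of $A_{1}-C$ have zero real part, which is the asserted orthogonality. Consequently, $\|A_{1}-C\|_{F}^{2}=\|A_{1}\|_{F}^{2}-\|C\|_{F}^{2}=\eta^{2}$ by~\eqref{levelC}.

Finally, list the $N=2^{t+1}$ matrices $DA_{1}D$ and $D\overline{A_{1}}D$, where $D=\diag(\pm1,\ldots,\pm1)$. These operations fix $C$ and $G_{r,\eta}(C)$ and preserve all the properties just proved. The mean of the list is the real part of the diagonal of $A_{1}$, which is $C$.
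\end{proof}

\section{Main results}
\label{sec:main}

We begin by extending~\eqref{Meng2} to matrices of arbitrary rank. The error level enters as one additional coordinate.

\begin{theorem}\label{thm:contraction}
Let $1\leq r\leq t$, let $(A,\gamma)$ and $(B,\delta)$ be admissible, and put $\sigma=\tau_{r,\gamma}(A)$ and $\tau=\tau_{r,\delta}(B)$. Then
\begin{equation}\label{contraction}
\|G_{r,\delta}(B)-G_{r,\gamma}(A)\|_{F}^{2}+\bigg(\frac{\delta}{\tau^{2}}-\frac{\gamma}{\sigma^{2}}\bigg)^{2}\leq\frac{\|B-A\|_{F}^{2}+(\delta-\gamma)^{2}}{\sigma^{2}\tau^{2}}.
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{level}, the last term of~\eqref{basic} equals
\begin{displaymath}
\bigg(\frac{1}{\sigma^{2}}-\frac{1}{\tau^{2}}\bigg)\bigg(\frac{\delta^{2}}{\tau^{2}}-\frac{\gamma^{2}}{\sigma^{2}}\bigg)=\frac{(\delta-\gamma)^{2}}{\sigma^{2}\tau^{2}}-\bigg(\frac{\delta}{\tau^{2}}-\frac{\gamma}{\sigma^{2}}\bigg)^{2}.
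\end{displaymath}
Substituting this into~\eqref{basic} gives~\eqref{contraction}.
\end{proof}

\begin{remark}\rm
For $\gamma=\delta=0$, the estimate~\eqref{contraction} is~\eqref{Meng2}. For $\gamma,\delta>0$, it is an inequality of Schwarz--Pick type. The hyperbolic distance $d$ on the half-space $\C^{m\times n}\times(0,\infty)$ is given by
\begin{displaymath}
\cosh d\big((A,\gamma),(B,\delta)\big)=1+\frac{\|B-A\|_{F}^{2}+(\delta-\gamma)^{2}}{2\gamma\delta},
\end{displaymath}
and~\eqref{contraction} says that $(B,\delta)\mapsto\big(G_{r,\delta}(B),\delta/\tau_{r,\delta}(B)^{2}\big)$ does not increase hyperbolic distances. When $m=n=r=1$, this map is the Poincar\'e extension of $z\mapsto1/z$; see~\cite[Chapter~3]{Beardon1983}.
\end{remark}

The mixed case $\gamma=0<\delta$ solves the recovery problem for known rank.

\begin{theorem}\label{thm:known}
Let $A\in\C^{m\times n}_{r}$ with $r\geq1$, and let $\delta>0$.

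{\rm (i)} For every $B=A+E\in\C^{m\times n}$,
\begin{equation}\label{known1}
\|G_{r,\delta}(B)-A^{\dagger}\|_{F}\leq\frac{\|E\|_{F}^{2}+\delta^{2}}{2\delta}\|A^{\dagger}\|_{2}^{2}.
\end{equation}
In particular, $\|E\|_{F}\leq\delta$ implies
\begin{equation}\label{known2}
\|G_{r,\delta}(B)-A^{\dagger}\|_{F}\leq\delta\|A^{\dagger}\|_{2}^{2}.
\end{equation}

{\rm (ii)} If $\delta\|A^{\dagger}\|_{2}\leq1$, then there are matrices $A_{\pm}$ with the same singular values, column space, and row space as $A$, and a matrix $B$ with $\|B-A_{\pm}\|_{F}=\delta$, such that
\begin{displaymath}
\max_{\pm}\|X-A_{\pm}^{\dagger}\|_{F}\geq\delta\|A^{\dagger}\|_{2}^{2} \quad\text{for all } X\in\C^{n\times m}.
\end{displaymath}
\end{theorem}

\begin{proof}
(i) Let $\tau=\tau_{r,\delta}(B)$ and $\theta=\delta/\tau^{2}$, and let $R$ be the right-hand side of~\eqref{known1}. Taking $\gamma=0$ in~\eqref{contraction} and using Lemma~\ref{lem:level}, we obtain
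\begin{displaymath}
\|G_{r,\delta}(B)-A^{\dagger}\|_{F}^{2}\leq2\theta R-\theta^{2}\leq R^{2}.
\end{displaymath}

(ii) Let $\sigma=\sigma_{r}(A)\geq\delta$ and $b=(\sigma^{2}-\delta^{2})^{1/2}$. In an SVD of $A$, replace the $r$th singular value by $b\pm\mathrm{i}\delta$ to obtain $A_{\pm}$, and by $b$ to obtain $B$. Since $|b\pm\mathrm{i}\delta|=\sigma$, these matrices have the stated properties, and $\|A_{+}^{\dagger}-A_{-}^{\dagger}\|_{F}=2\delta/\sigma^{2}$. The triangle inequality completes the proof.
\end{proof}

Since~\eqref{known1} holds for all $E$, we may take expectations in it.

\begin{corollary}
Let $A\in\C^{m\times n}_{r}$ with $r\geq1$, let $\delta>0$, and let $E$ be any random matrix with $\mathbb{E}\|E\|_{F}^{2}\leq\delta^{2}$. Then
\begin{displaymath}
\mathbb{E}\|G_{r,\delta}(A+E)-A^{\dagger}\|_{F}\leq\delta\|A^{\dagger}\|_{2}^{2}.
\end{displaymath}
\end{corollary}

\begin{remark}\rm
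Some knowledge of the error level is necessary. Suppose that a map $\Phi$ satisfied $\|\Phi(B)-A^{\dagger}\|_{F}\leq c\|A^{\dagger}\|_{2}^{2}\|B-A\|_{F}$ for all $A\in\C^{m\times n}_{r}$ and all $B$. Then $\Phi(B)=B^{\dagger}$ on $\C^{m\times n}_{r}$, and $B=\lambda A$ with $\lambda\to0$ gives a contradiction. Rough knowledge is enough, however. If $\delta$ is within a factor of two of $\|E\|_{F}$, then the bound in~\eqref{known1} is at most $\frac{5}{4}\|A^{\dagger}\|_{2}^{2}\|E\|_{F}$.
\end{remark}

When $\rank(B)>r$, part of the perturbation is visible in $B$, and one may hope to improve~\eqref{known2} for that particular $B$. The next theorem gives the exact amount of the improvement.

\begin{theorem}\label{thm:instance}
Let $B\in\C^{m\times n}$, $\delta>0$, and $1\leq r\leq t$, and suppose that
\begin{displaymath}
\mathcal{S}:=\big\{A\in\C^{m\times n}_{r}:\|B-A\|_{F}\leq\delta\big\}
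\end{displaymath}
is nonempty. Let $C$ be the point nearest to $B$ in the closed convex hull $\mathcal{K}$ of $\mathcal{S}$, and let $\eta=(\delta^{2}-\|B-C\|_{F}^{2})^{1/2}$. Then
\begin{equation}\label{instance}
\min_{X\in\C^{n\times m}}\,\sup_{A\in\mathcal{S}}\frac{\|X-A^{\dagger}\|_{F}}{\|A^{\dagger}\|_{2}^{2}}=\eta=\min_{Y\in\C^{m\times n}}\,\sup_{A\in\mathcal{S}}\|Y-A\|_{F}.
\end{equation}
The unique minimizers are $X=G_{r,\eta}(C)$ and $Y=C$. Thus $C$ and $\eta$ are the Chebyshev center and radius of $\mathcal{S}$.
\end{theorem}

\begin{proof}
The set $\mathcal{K}$ lies within distance $\delta$ of $B$, so $\eta$ is well defined. By the choice of $C$, we have $\langle A-C,C-B\rangle\geq0$ for $A\in\mathcal{K}$. Hence
\begin{equation}\label{ball}
\|A-C\|_{F}^{2}\leq\|A-B\|_{F}^{2}-\|B-C\|_{F}^{2}\leq\eta^{2} \quad\text{for all } A\in\mathcal{S}.
\end{equation}
If $\eta=0$, then $\mathcal{S}=\{C\}$ and $G_{r,0}(C)=C^{\dagger}$, and there is nothing more to prove. Let $\eta>0$, and put $\tau=\tau_{r,\eta}(C)$ and $G=G_{r,\eta}(C)$. By~\eqref{ball} and~\eqref{known2}, the two suprema in~\eqref{instance} are at most $\eta$ for $X=G$ and $Y=C$.

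For the lower bounds, unitary invariance allows us to assume that $B$ is real and diagonal. Consider entrywise conjugation and, for each $i\leq\max\{m,n\}$, the map that multiplies the $i$th row and the $i$th column (whichever exist) by $-1$. These real-linear isometries fix $B$ and preserve $\mathcal{S}$, so they fix $C$. It follows that $C=\diag(c_{1},\ldots,c_{t})$ is real and diagonal.

We next verify~\eqref{nuclear}. Given $\lambda>0$, let $Z$ be the diagonal $m\times n$ matrix whose $i$th diagonal entry has modulus $\max\{|c_{i}|,\lambda\}$ and the sign of $c_{i}$ (positive if $c_{i}=0$). All $t$ singular values of $Z$ are at least $\lambda$. By Lemma~\ref{lem:classical}(i) and~\eqref{ball}, every $A\in\mathcal{S}$ satisfies
\begin{displaymath}
(t-r)\lambda^{2}\leq\|A-Z\|_{F}^{2}\leq\eta^{2}+2\langle A-C,C-Z\rangle+\|C-Z\|_{F}^{2}.
\end{displaymath}
The last expression is affine in $A$, so it is at least $(t-r)\lambda^{2}$ throughout $\mathcal{K}$. At $A=C$, this gives
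\begin{equation}\label{envelope}
(t-r)\lambda^{2}\leq\eta^{2}+\sum_{i=1}^{t}(\lambda-|c_{i}|)_{+}^{2} \quad\text{for all } \lambda>0.
\end{equation}
Take $\lambda=\tau$ and write $x_{i}=\min\{|c_{i}|/\tau,1\}$. Since $\eta^{2}/\tau^{2}+\sum_{i}x_{i}^{2}=r$ by~\eqref{level}, we get
\begin{displaymath}
t-r\leq\frac{\eta^{2}}{\tau^{2}}+\sum_{i=1}^{t}(1-x_{i})^{2}=t+r-2\sum_{i=1}^{t}x_{i},
\end{displaymath}
which is~\eqref{nuclear}.

Now let $A_{1},\ldots,A_{N}$ be given by Lemma~\ref{lem:family}. Each $A_{k}-C$ is orthogonal to $C-B$, so $\|A_{k}-B\|_{F}^{2}=\eta^{2}+\|C-B\|_{F}^{2}=\delta^{2}$. Thus $A_{k}\in\mathcal{S}$. The $A_{k}$ have mean $C$, and by~\eqref{family} the $A_{k}^{\dagger}$ have mean $G$. Therefore, for all $X$ and $Y$,
\begin{align*}
&\frac{1}{N}\sum_{k=1}^{N}\frac{\|X-A_{k}^{\dagger}\|_{F}^{2}}{\|A_{k}^{\dagger}\|_{2}^{4}}=\tau^{4}\|X-G\|_{F}^{2}+\eta^{2},\\
&\frac{1}{N}\sum_{k=1}^{N}\|Y-A_{k}\|_{F}^{2}=\|Y-C\|_{F}^{2}+\eta^{2}.
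\end{align*}
These identities prove both the lower bounds and the uniqueness.
\end{proof}

One consequence is that the choices~\eqref{filter} and~\eqref{def-tau} are forced by the estimate~\eqref{known2}, at least when $\rank(B)\leq r$.

\begin{corollary}\label{cor:unique}
Let $1\leq r\leq t$, $\delta>0$, and $\rank(B)\leq r$. Then $G_{r,\delta}(B)$ is the only matrix $X$ such that $\|X-A^{\dagger}\|_{F}\leq\delta\|A^{\dagger}\|_{2}^{2}$ for all $A\in\mathcal{S}$. In particular, in the full-rank case $r=t$, no map other than $G_{t,\delta}$ satisfies~\eqref{known2}.
\end{corollary}

\begin{proof}
We may assume that $B$ is real and diagonal. It has at most $r$ nonzero entries, so Lemma~\ref{lem:family} applies with $(B,\delta)$ in place of $(C,\eta)$. It shows that $B$ is a mean of elements of $\mathcal{S}$. Hence $C=B$ and $\eta=\delta$ in Theorem~\ref{thm:instance}.
\end{proof}

\begin{remark}\rm
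The center $C$ can be found from the SVD of $B$ and a convex problem in $t$ variables. Let $B=\diag(\mathbf{b})$ be real and diagonal, and let $\eta>0$. Then the diagonal of $C$ is the point $\mathbf{c}\in\mathbb{R}^{t}$ nearest to $\mathbf{b}$ subject to
\begin{equation}\label{program}
\|\mathbf{c}-\mathbf{b}\|_{2}^{2}+\sup_{\lambda>0}\bigg\{(t-r)\lambda^{2}-\sum_{i=1}^{t}(\lambda-|c_{i}|)_{+}^{2}\bigg\}\leq\delta^{2}.
\end{equation}
Indeed, the diagonal of $C$ is feasible by~\eqref{envelope}. If a feasible $\mathbf{c}$ is at least as close to $\mathbf{b}$, the argument following~\eqref{envelope}, with $\eta^{2}$ replaced by $\delta^{2}-\|\mathbf{c}-\mathbf{b}\|_{2}^{2}$, shows that $\diag(\mathbf{c})\in\mathcal{K}$. Hence $\diag(\mathbf{c})=C$. The constraint is convex because $x\mapsto x^{2}-(\lambda-|x|)_{+}^{2}$ is convex. The left-hand side of~\eqref{program} is a form of the convex envelope used by Larsson and Olsson~\cite{Larsson2016} for low-rank approximation.
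\end{remark}

We turn to the case of unknown rank. For $\delta>0$, let
\begin{displaymath}
r_{0}:=\min\bigg\{k\geq0:\sum_{i>k}\sigma_{i}(B)^{2}\leq\delta^{2}\bigg\}.
\end{displaymath}
This is the least rank of a matrix within distance $\delta$ of $B$, and it is the truncation index of~\cite{Golub1968}. We do not truncate, but define
\begin{displaymath}
G_{\delta}(B):=\begin{cases}
G_{r_{0},\delta}(B) & \text{if } r_{0}\geq1,\\
0 & \text{if } r_{0}=0.
\end{cases}
\end{displaymath}
For an arbitrary map $\Phi:\C^{m\times n}\to\C^{n\times m}$ and $\sigma>0$, consider the worst-case error
\begin{displaymath}
\mathcal{R}_{\Phi}(\sigma):=\sup\Big\{\|\Phi(B)-A^{\dagger}\|_{F}:A,B\in\C^{m\times n},\ \|A^{\dagger}\|_{2}\leq\frac{1}{\sigma},\ \|B-A\|_{F}\leq\delta\Big\}.
\end{displaymath}
We call $\Phi$ \textit{consistent} if $\mathcal{R}_{\Phi}(\sigma)\to0$ as $\sigma\to\infty$. Every map with an error bound of the form $c\,\delta\|A^{\dagger}\|_{2}^{2}$ is consistent. The next theorem shows that $G_{\delta}$, which does not use $\sigma$, is optimal among consistent maps for all $\sigma$ at once.

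\begin{theorem}\label{thm:unknown}
Let $\delta>0$, and define
\begin{displaymath}
\psi(\sigma):=\begin{cases}
\dfrac{\delta}{\sigma^{2}} & \text{if } \sigma>2\delta,\\[3mm]
\dfrac{1}{\sigma}\sqrt{\min\big\{t,\lfloor4\delta^{2}/\sigma^{2}\rfloor\big\}} & \text{if } 0<\sigma\leq2\delta.
\end{cases}
\end{displaymath}
Then, for every consistent $\Phi$ and every $\sigma>0$,
\begin{equation}\label{unknown1}
\mathcal{R}_{G_{\delta}}(\sigma)=\psi(\sigma)\leq\mathcal{R}_{\Phi}(\sigma).
\end{equation}
In particular, for all $A,B\in\C^{m\times n}$ with $\|B-A\|_{F}\leq\delta$,
\begin{equation}\label{unknown2}
\|G_{\delta}(B)-A^{\dagger}\|_{F}\leq\begin{cases}
\delta\|A^{\dagger}\|_{2}^{2} & \text{if } \delta\|A^{\dagger}\|_{2}<\frac{1}{2},\\[1mm]
2\delta\|A^{\dagger}\|_{2}^{2} & \text{in all cases}.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
We first prove the upper bound. Let $\|B-A\|_{F}\leq\delta$. If $A=0$, then $r_{0}=0$ and the error vanishes. Otherwise, let $r=\rank(A)$ and $e=\|G_{\delta}(B)-A^{\dagger}\|_{F}$. Since $\psi$ is decreasing, it suffices to show that $e\leq\psi(\sigma)$ for $\sigma=1/\|A^{\dagger}\|_{2}$. Put
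\begin{displaymath}
w=\frac{1}{\sigma^{2}}, \qquad L=\lfloor4\delta^{2}w\rfloor, \qquad k=r-r_{0}\geq0.
\end{displaymath}
Some matrix of rank $r_{0}$ lies within distance $\delta$ of $B$, and hence within distance $2\delta$ of $A$. Lemma~\ref{lem:classical}(i) then gives $k\sigma^{2}\leq4\delta^{2}$, that is,
\begin{equation}\label{kL}
0\leq k\leq L.
\end{equation}
If $r_{0}=0$, then $1\leq r\leq\min\{t,L\}$. Thus $\sigma\leq2\delta$ and $e^{2}=\|A^{\dagger}\|_{F}^{2}\leq rw\leq\psi(\sigma)^{2}$.

Let $r_{0}\geq1$, $\tau=\tau_{r_{0},\delta}(B)$, and $\mu=1/\tau^{2}$. By~\eqref{level}, we have $\rho_{\sigma}(A)-\rho_{\tau}(B)=k+\delta^{2}\mu$. Lemma~\ref{lem:basic} therefore yields
\begin{equation}\label{key}
e^{2}\leq\delta^{2}(2w\mu-\mu^{2})+k(w-\mu).
\end{equation}
If $\sigma>2\delta$, then $k=0$ by~\eqref{kL}, and $e^{2}\leq\delta^{2}w^{2}$, as required.

Suppose that $\sigma\leq2\delta$. Since $\lfloor x\rfloor\geq x/2$ for $x\geq1$, we have $2\delta^{2}w\leq L$. If $\mu\leq w$, then~\eqref{kL} and~\eqref{key} give
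\begin{displaymath}
e^{2}\leq L\mu+L(w-\mu)=Lw.
\end{displaymath}
If $\mu>w$, they give $e^{2}\leq\delta^{2}w^{2}\leq Lw$. It remains to show that $e^{2}\leq tw$. From $\rho_{\tau}(B)<r_{0}$ we see that $\sigma_{r_{0}}(B)<\tau$. By the minimality of $r_{0}$,
\begin{displaymath}
r_{0}=\rho_{\tau}(B)+\delta^{2}\mu\geq\mu\sum_{i\geq r_{0}}\sigma_{i}(B)^{2}+\delta^{2}\mu>2\delta^{2}\mu.
\end{displaymath}
Hence~\eqref{key} implies $e^{2}\leq r_{0}w+kw=rw\leq tw$. This proves that $\mathcal{R}_{G_{\delta}}\leq\psi$. It follows that $G_{\delta}$ is consistent, and~\eqref{unknown2} holds because $\psi(\sigma)\leq2\delta/\sigma^{2}$.

We next prove the lower bound. For $\sigma>2\delta$, it follows from Theorem~\ref{thm:known}(ii), even without consistency. Let $\sigma\leq2\delta$, and let $\Phi$ be consistent. The matrix $A=0$ is allowed in the definition of $\mathcal{R}_{\Phi}$ at every level, so $\Phi(B)=0$ whenever $\|B\|_{F}\leq\delta$. Take a partial isometry $Q$ of rank $j=\min\{t,\lfloor4\delta^{2}/\sigma^{2}\rfloor\}$, and put $A=\sigma Q$ and $B=A/2$. Then $\|B\|_{F}=\|B-A\|_{F}=\sigma\sqrt{j}/2\leq\delta$, and
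\begin{displaymath}
\|\Phi(B)-A^{\dagger}\|_{F}=\|A^{\dagger}\|_{F}=\frac{\sqrt{j}}{\sigma}=\psi(\sigma).
\end{displaymath}
Thus $\mathcal{R}_{\Phi}\geq\psi$. Applying this to $\Phi=G_{\delta}$ gives the equality in~\eqref{unknown1}.
\end{proof}

\begin{remark}\rm
At $\sigma=2\delta$ we have $\psi(\sigma)=2\delta/\sigma^{2}$. Hence no map can lower the constant $2$ or raise the threshold $\frac{1}{2}$ in~\eqref{unknown2}. For $t\geq2$, this is not caused by allowing $A=0$. The matrix $B=\diag(a,\delta,0,\ldots,0)$ is at distance $\delta$ from both $\diag(a,0,\ldots,0)$ and $\diag(a,2\delta,0,\ldots,0)$, whose MP inverses are at distance $1/(2\delta)$. For $a\geq2\delta$, a bound $c\,\delta\|A^{\dagger}\|_{2}^{2}$ for these two matrices requires
\begin{displaymath}
\frac{1}{2\delta}\leq c\,\delta\bigg(\frac{1}{a^{2}}+\frac{1}{4\delta^{2}}\bigg),
\end{displaymath}
and letting $a\to\infty$ gives $c\geq2$.
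\end{remark}

\begin{remark}\rm
The constant $2$ alone is easy to achieve by combining Leonov's idea with~\eqref{Meng1}: take the MP inverse of least spectral norm among those of the matrices within distance $\delta$ of $B$. The point of Theorem~\ref{thm:unknown} is the whole function $\psi$, which the following methods do not attain.

(i) Let $m=n=1$, $A=a>0$, and $B=a+\delta$. The minimal pseudoinverse, in either norm, is $1/(a+2\delta)$. Its error is $2\delta/(a(a+2\delta))$, which is asymptotically $2\psi(a)$ as $\delta\to0$.

(ii) Let $A=a>2\delta$ and $B=a-\delta$. The SVD truncated at $r_{0}$ has error $\delta/(a(a-\delta))$. This always exceeds $\psi(a)$. The ratio is close to $1$ for small $\delta$, but tends to $2$ as $a$ decreases to $2\delta$.

(iii) Consider any method that replaces each singular value $x$ of $B$ by $\varphi(x)$ in forming the inverse, where $\varphi$ may depend on $\delta$ but not on $B$. Consistency forces $\varphi(\delta)=0$. For $A=B=\diag(\delta,\ldots,\delta)$, the error is then $\sqrt{t}\,\delta\|A^{\dagger}\|_{2}^{2}$. Thus no such method has a constant independent of the dimension.
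\end{remark}

\begin{remark}\rm
We return to~\eqref{Ex}, with $\delta=\|E\|_{F}$. Then $\varepsilon\leq\delta<\|B\|_{F}$, so $r_{0}=1$ and $G_{\delta}(B)=G_{1,\delta}(B)$. In Theorem~\ref{thm:instance} with $r=1$, we have $c_{1}=1+O(\varepsilon)$, and~\eqref{envelope} with $\lambda=|c_{1}|+|c_{2}|$ gives $2|c_{1}c_{2}|\leq\delta^{2}$. Hence $c_{2}=O(\varepsilon^{2})$. Also $\|B-C\|_{F}\leq\varepsilon$, because $\mathcal{S}$ contains the rank-one truncation of $B$. It follows that $\|B-C\|_{F}=\varepsilon+O(\varepsilon^{2})$ and $\eta=2\varepsilon+O(\varepsilon^{2})$. Table~\ref{tab:example} collects the resulting bounds.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{@{} lll @{}}
\toprule
Approximation $X$ & Data used & Bound for $\|X-A^{\dagger}\|_{F}$ \\
\midrule
$B^{\dagger}$ & $B$ & $(4\varepsilon^{2}+\varepsilon^{-2})^{1/2}$ \ (exact) \\
$G_{\delta}(B)$ & $B$, $\delta$ & $\sqrt{5}\,\varepsilon$ \\
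$G_{1,\eta}(C)$ & $B$, $\delta$, $r$ & $2\varepsilon+O(\varepsilon^{2})$ \\
\bottomrule
\end{tabular}
\caption{\small Error bounds for the example~\eqref{Ex}.}
\label{tab:example}
\end{table}

\begin{thebibliography}{99}

\bibitem{Andersson2016}
F.~Andersson, M.~Carlsson, and K.-M. Perfekt.
Operator-Lipschitz estimates for the singular value functional calculus.
\textit{Proc. Amer. Math. Soc.}, 144:1867--1875, 2016.

\bibitem{Beardon1983}
A.~F. Beardon.
\textit{The Geometry of Discrete Groups}.
Springer, New York, 1983.

\bibitem{Eckart1936}
C.~Eckart and G.~Young.
The approximation of one matrix by another of lower rank.
\textit{Psychometrika}, 1:211--218, 1936.

\bibitem{Fuhry2012}
M.~Fuhry and L.~Reichel.
A new Tikhonov regularization method.
\textit{Numer. Algorithms}, 59:433--445, 2012.

\bibitem{Golub1968}
G.~H. Golub.
Least squares, singular values and matrix approximations.
\textit{Apl. Mat.}, 13:44--51, 1968.

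\bibitem{Horn1954}
A.~Horn.
Doubly stochastic matrices and the diagonal of a rotation matrix.
\textit{Amer. J. Math.}, 76:620--630, 1954.

\bibitem{Larsson2016}
V.~Larsson and C.~Olsson.
Convex low rank approximation.
\textit{Int. J. Comput. Vis.}, 120:194--214, 2016.

\bibitem{Leonov1987}
A.~S. Leonov.
The minimal pseudo-inverse matrix method.
\textit{USSR Comput. Math. Math. Phys.}, 27(4):107--117, 1987.

\bibitem{Leonov1991}
A.~S. Leonov.
Problem of precision of the method of a minimal pseudoinverse matrix.
\textit{Math. Notes}, 49(4):386--390, 1991.

\bibitem{Leonov2024}
A.~S. Leonov.
Solving ill-conditioned linear algebraic systems using methods that improve conditioning.
arXiv:2405.04399, 2024.

\bibitem{Li2018}
W.~Li, Y.~Chen, S.~Vong, and Q.~Luo.
Some refined bounds for the perturbation of the orthogonal projection and the generalized inverse.
\textit{Numer. Algorithms}, 79:657--677, 2018.

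\bibitem{Meng2010}
L.~Meng and B.~Zheng.
The optimal perturbation bounds of the Moore--Penrose inverse under the Frobenius norm.
\textit{Linear Algebra Appl.}, 432:956--963, 2010.

\bibitem{Stewart1969}
G.~W. Stewart.
On the continuity of the generalized inverse.
\textit{SIAM J. Appl. Math.}, 17:33--45, 1969.

\bibitem{Tikhonov1977}
A.~N. Tikhonov and V.~Y. Arsenin.
\textit{Solutions of Ill-Posed Problems}.
Wiley, New York, 1977.

\bibitem{Wedin1973}
P.-{\AA}. Wedin.
Perturbation theory for pseudo-inverses.
\textit{BIT}, 13:217--232, 1973.

\bibitem{Xu2020}
X.~Xu.
On the perturbation of the Moore--Penrose inverse of a matrix.
arXiv:1809.00203, 2018.

\bibitem{XuZhang2025}
Z.~Xu and T.~Zhang.
Sharp Frobenius-norm perturbation bounds for subunitary and positive polar factors.
arXiv:2507.14940, 2025.

\end{thebibliography}

\end{document}
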